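\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eqdist}{\overset{\mathcal{L}}{=}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large\textbf{A Short Proof of the Hoffmann-J{\o}rgensen Inequalities for Invariant Random Walks on the Cone of Positive Definite Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, direct proof of the Hoffmann-J{\o}rgensen inequalities of Bagyan and Richards, including their order-statistics form, for random walks on the cone of positive definite matrices with independent, orthogonally invariant steps. We generate the successive exit times of the walk from independent uniform random variables, and show that a large excursion forces certain products of those variables to be large. The factors in the inequalities then arise as volumes of cubes and simplices. The proof uses no inequality for metric semigroups and does not require the steps to be identically distributed.

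\smallskip
\noindent
{\em Key words and phrases}. Exit time; maximal inequality; orthogonal invariance; Riemannian metric.

\smallskip
\noindent
{\em Running head}: A Short Proof of the Hoffmann-J{\o}rgensen Inequalities.
\end{abstract}

\section{Introduction}
\label{sec_intro}

This paper concerns the maximal displacement of a random walk with independent, orthogonally invariant steps on $\Pm$, the cone of real $m\times m$ positive definite symmetric matrices. For identically distributed steps, Bagyan and Richards \cite[Theorem 3.1]{BR} obtained a family of Hoffmann-J{\o}rgensen inequalities for this displacement, and they went on to estimate the terms of those inequalities for Wishart matrices. Our purpose is to give a simpler proof of their theorem. The Wishart estimates are a separate matter, and we do not revisit them.

Inequalities of this kind began with Kahane \cite{Kahane} and Hoffmann-J{\o}rgensen \cite{HJ}. Versions with a factorial in the denominator are due to Klass and Nowicki \cite{KN00} and to Hitczenko and Montgomery-Smith \cite{HMS}. The form treated here was found by Khare and Rajaratnam \cite[Theorem A]{KR} for semigroups with a bi-invariant metric. Their proof bounds the tail probability by a multiple sum over the values of a sequence of exit times, which are grouped into blocks. The sum over a block is estimated in two ways, one of which uses the repeated interchanges of summation and the symmetrization of \cite{HMS}, and the blocks are removed by induction. Khare \cite{Khare} later extended the same proof to strongly left-invariant metrics. In \cite{BR}, the theorem of \cite{KR} is carried to $\Pm$ by means of associativity, commutativity and invariance statements in distribution.

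We keep two ingredients of \cite{HMS,KR}: the exit times, with the accompanying use of the triangle inequality, and the inequality \eqref{submult} below, which is their conditioning estimate written as a product. We replace the whole analysis of the multiple sum by one observation. If the exit times are generated from independent uniform variables by the standard inverse transform method, then \eqref{submult} telescopes along each block to a lower bound for a product of uniform variables. Different blocks involve different variables, so it remains only to estimate one volume. That volume is a Poisson tail probability, and bounds of this type are not new. They were obtained by Marshall and Proschan \cite{MP} for renewal processes with ``new better than used'' lifetimes, and by Klass and Nowicki \cite{KN03} for the number of occurrences of an event on disjoint time intervals in a product space. None of these results is assumed below.

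In Section \ref{sec_walks}, we define the walk and prove the only distributional property of it that we need: its displacement from its present position is independent of its past. In Section \ref{sec_HJ}, we estimate the volume and prove the inequalities, which are stated in Theorem \ref{thm_HJ}.

Finally, in Appendix \ref{appendix}, which is not needed for the proof, we explain why we avoid the semigroup formulation: right-invariance of the metric fails on $\mathcal{P}_2$, even in distribution.

\section{Invariant random walks on \texorpdfstring{$\boldsymbol{\Pm}$}{Pm}}
\label{sec_walks}

We write $I_m$ for the identity matrix, $g'$ for the transpose of $g$, and $\eqdist$ for equality in distribution. A random matrix $X\in\Pm$ is {\it orthogonally invariant} if $kXk'\eqdist X$ for every orthogonal matrix $k$. Distances on $\Pm$ are measured by
$$
d_R(A,B)=\Big(\sum_{j=1}^m\big[\log\lambda_j(A^{-1}B)\big]^2\Big)^{1/2},
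$$
where the $\lambda_j$ denote eigenvalues. It is classical that $d_R$, the {\it Riemannian metric}, is a metric \cite[Chapter 6]{Bhatia}. Since $(gAg')^{-1}(gBg')$ is similar to $A^{-1}B$, we have
\begin{equation}
\label{isometry}
d_R(gAg',gBg')=d_R(A,B),\qquad g\in GL(m,\R).
\end{equation}

Let $X_1,X_2,\ldots$ be independent, orthogonally invariant random matrices in $\Pm$. As in \cite[(3.1)]{BR}, the associated random walk is
\begin{equation}
\label{walk}
S_0=I_m,\qquad S_j=S_{j-1}^{1/2}X_jS_{j-1}^{1/2},\quad j\ge1.
\end{equation}
By \eqref{isometry}, the length of its $j$th step is
\begin{equation}
\label{steps}
Y_j:=d_R(S_{j-1},S_j)=d_R(I_m,X_j).
\end{equation}
For integers $0\le a\le b$ and $n\ge1$, define
$$
D_{a,b}=\max_{a\le j\le b}d_R(S_a,S_j),\qquad U_b=D_{0,b},\qquad M_n=\max_{1\le j\le n}Y_j.
$$

\begin{lemma}
\label{lem_indep}
For $0\le a\le b$, the variable $D_{a,b}$ is independent of $(X_1,\ldots,X_a)$. Consequently, for $t\ge0$,
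\begin{equation}
\label{submult}
\Pr(U_b\le t)\le\Pr(U_a\le t)\,\Pr(D_{a,b}\le 2t).
\end{equation}
\end{lemma}

\begin{proof}
The walk is a Markov chain whose $j$th transition takes $A$ to $A^{1/2}X_jA^{1/2}$. Fix $A\in\Pm$ and $g\in GL(m,\R)$, and set $B=gAg'$. The nonrandom matrix $k=B^{-1/2}gA^{1/2}$ satisfies $kk'=I_m$, so
$$
g\big(A^{1/2}X_jA^{1/2}\big)g'=B^{1/2}(kX_jk')B^{1/2}\eqdist B^{1/2}X_jB^{1/2}.
$$
Thus every transition kernel commutes with the action of $g$. It follows that $g$ maps the chain started from $A$ at time $a$ to a copy of the chain started from $gAg'$ at time $a$. Taking $g=A^{-1/2}$ and using \eqref{isometry}, we see that the conditional distribution of $D_{a,b}$ given $X_1,\ldots,X_a$, which is determined by the value $A$ of $S_a$, is the same for every $A$. This proves the independence.

By the triangle inequality, $\{U_b\le t\}\subseteq\{U_a\le t\}\cap\{D_{a,b}\le2t\}$, and \eqref{submult} follows.
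\end{proof}

\section{The Hoffmann-J{\o}rgensen inequalities}
\label{sec_HJ}

Let $V_1,V_2,\ldots$ be independent random variables, uniformly distributed on $(0,1)$. For $\nu\in\N$ and $0\le q\le1$, define
$$
\phi_\nu(q)=\Pr(V_1\cdots V_\nu\ge q).
$$

\begin{lemma}
\label{lem_volume}
We have $\phi_\nu(q)\le(1-q)^\nu$ and, if $q>0$, also $\displaystyle\phi_\nu(q)\le\frac{(1-q)^\nu}{\nu!\,q^{\nu-1}}$.
\end{lemma}

\begin{proof}
Suppose that $V_1\cdots V_\nu\ge q$. Then $(V_1,\ldots,V_\nu)$ lies in the cube $[q,1]^\nu$, which gives the first bound. Moreover, every partial product is at least $q$, so
$$
1-q\ge1-V_1\cdots V_\nu=\sum_{s=1}^\nu V_1\cdots V_{s-1}(1-V_s)\ge(1-V_1)+q\sum_{s=2}^\nu(1-V_s).
$$
Hence $(1-V_1,\ldots,1-V_\nu)$ lies in the simplex
$$
\{x\in[0,\infty)^\nu:x_1+q(x_2+\cdots+x_\nu)\le1-q\},
$$
whose volume is the second bound.
\end{proof}

In the following result, $\delta_{ij}$ is Kronecker's delta, $\chi$ is the indicator of a statement, $0^0=1$, and an empty sum is zero. The case of identically distributed matrices is \cite[Theorem 3.1]{BR}.

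\begin{theorem}
\label{thm_HJ}
Let $X_1,X_2,\ldots$ be independent, orthogonally invariant random matrices in $\Pm$. Let $n,l,n_1,\ldots,n_l\in\N$ satisfy $N:=n_1+\cdots+n_l\le n+1$, let $t_0,t_1,\ldots,t_l\in[0,\infty)$, and set
$$
\mathcal{I}_0=\Big\{1\le i\le l:[\Pr(U_n\le t_i)]^{n_i-\delta_{i1}}\le\frac1{n_i!}\Big\}.
$$
Then
\begin{multline}
\label{HJ}
\Pr\Big(U_n>(N-1)t_0+(2n_1-1)t_1+2\sum_{i=2}^ln_it_i\Big)\le\Pr(M_n>t_0)\\
+[\Pr(U_n\le t_1)]^{\chi(1\notin\mathcal{I}_0)}\prod_{i\in\mathcal{I}_0}[\Pr(U_n>t_i)]^{n_i}\prod_{i\notin\mathcal{I}_0}\frac1{n_i!}\left(\frac{\Pr(U_n>t_i)}{\Pr(U_n\le t_i)}\right)^{n_i}.
\end{multline}
Moreover, if $Y_{(1)}\le\cdots\le Y_{(n)}$ are the order statistics of $Y_1,\ldots,Y_n$ and $L=\sum_{j=n-N+2}^nY_{(j)}$, then \eqref{HJ} remains valid with $\Pr(L>(N-1)t_0)$ in place of $\Pr(M_n>t_0)$.
\end{theorem}

\begin{proof}
Write $Q_i(b)=\Pr(U_b\le t_i)$ and $q_i=Q_i(n)$. Divide $\{1,\ldots,N\}$ into consecutive blocks $J_1,\ldots,J_l$ of sizes $n_1,\ldots,n_l$. Set $r_1=t_1$, and $r_s=2t_i$ for $s\in J_i$, $s>1$, so that
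$$
R:=r_1+\cdots+r_N=(2n_1-1)t_1+2\sum_{i=2}^ln_it_i.
$$
Define the exit times
$$
T_0=0,\qquad T_s=\min\{b>T_{s-1}:D_{T_{s-1},b}>r_s\},\quad 1\le s\le N,
$$
where the minimum of an empty set is $\infty$.

Suppose that $T_N>n$. Each $j\le n$ then satisfies $T_h\le j<T_{h+1}$ for some $0\le h\le N-1$. Until just before time $T_s$ the walk stays within distance $r_s$ of $S_{T_{s-1}}$, and at time $T_s$ it makes a step of length $Y_{T_s}$. Therefore
$$
d_R(I_m,S_j)\le\sum_{s=1}^h(r_s+Y_{T_s})+r_{h+1}\le R+L,
$$
because $T_1,\ldots,T_h$ are distinct and $L$ is the sum of the $N-1$ largest of $Y_1,\ldots,Y_n$. Hence
\begin{equation}
\label{path}
\Pr(U_n>R+L)\le\Pr(T_N\le n).
\end{equation}

Next, let $H_s(a,b)=\Pr(D_{a,b}\le r_s)$, which is nonincreasing in $b$, and define
$$
\tau_0=0,\qquad\tau_s=\min\{b>\tau_{s-1}:H_s(\tau_{s-1},b)\le V_s\},\quad 1\le s\le N.
$$
Then $(\tau_1,\ldots,\tau_N)\eqdist(T_1,\ldots,T_N)$. Indeed, an event that specifies $T_0,\ldots,T_{s-1}$, with $T_{s-1}=a<\infty$, depends only on $X_1,\ldots,X_a$. On this event, for $b\ge a$, we have $T_s>b$ if and only if $D_{a,b}\le r_s$, which by Lemma \ref{lem_indep} has conditional probability $H_s(a,b)$. On the corresponding event for $\tau_0,\ldots,\tau_{s-1}$, we have $\tau_s>b$ if and only if $V_s<H_s(a,b)$, which has the same conditional probability.

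Now suppose that $\tau_N\le n$. For $s\in J_i$,
$$
Q_i(\tau_s)\le Q_i(\tau_{s-1})\,H_s(\tau_{s-1},\tau_s)\le Q_i(\tau_{s-1})\,V_s.
$$
The first inequality is \eqref{submult} if $s>1$; if $s=1$ it is an equality, since $Q_1(0)=1$ and $H_1(0,b)=Q_1(b)$. The second holds by the definition of $\tau_s$. Iterating along $J_i$, and noting that $q_i\le Q_i(b)\le1$ for $0\le b\le n$, we obtain
$$
q_i\le\prod_{s\in J_i}V_s,\qquad i=1,\ldots,l.
$$
These $l$ events are independent, because the blocks are disjoint. So, by \eqref{path},
\begin{equation}
\label{product_bound}
\Pr(U_n>R+L)\le\prod_{i=1}^l\phi_{n_i}(q_i).
\end{equation}

For $i\in\mathcal{I}_0$ we apply the first bound in Lemma \ref{lem_volume}. For $i\notin\mathcal{I}_0$, the definition of $\mathcal{I}_0$ forces $n_i\ge2$ and $q_i>0$, and the second bound gives $\phi_{n_i}(q_i)\le(1-q_i)^{n_i}/(n_i!\,q_i^{n_i-\delta_{i1}})$. The product of these $l$ bounds is the last term of \eqref{HJ}. Since
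$$
\Pr\big(U_n>(N-1)t_0+R\big)\le\Pr\big(L>(N-1)t_0\big)+\Pr(U_n>R+L),
$$
we have proved the order-statistics form. Finally, $L>(N-1)t_0$ implies $M_n>t_0$, and \eqref{HJ} follows.
\end{proof}

\begin{remark}
\label{rem_poisson}
The variables $-\log V_s$ are independent standard exponential variables. Hence, for $0<q\le1$,
$$
\phi_\nu(q)=1-q\sum_{j=0}^{\nu-1}\frac{(-\log q)^j}{j!},
$$
the probability that a Poisson variable with mean $-\log q$ is at least $\nu$; cf.\ \cite{KN03,MP}. By \eqref{product_bound}, the last term of \eqref{HJ} may be replaced by $\prod_i\phi_{n_i}(q_i)$, which is never larger. As $\phi_\nu$ is nonincreasing, it may also be replaced by $\prod_i\phi_{n_i}(1-\beta_i)$ whenever $\Pr(U_n>t_i)\le\beta_i\le1$ for all $i$. Upper bounds for $\Pr(U_n>t)$ in the Wishart case are studied in \cite[Section 4]{BR}.
\end{remark}

\begin{example}
Take $l=1$, $n_1=2$ and $t_1=t$, and suppose that $p=\Pr(U_n>t)<1$. Remark \ref{rem_poisson} gives
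$$
\Pr(U_n>t_0+3t)-\Pr(M_n>t_0)\le p+(1-p)\log(1-p)=\sum_{j=2}^\infty\frac{p^j}{j(j-1)}\le p^2,
$$
and the outer inequality is the classical form of Hoffmann-J{\o}rgensen's inequality.
\end{example}

\begin{remark}
The proof of Theorem \ref{thm_HJ} uses the cone only through the triangle inequality, \eqref{steps} and Lemma \ref{lem_indep}. It therefore applies to any continuous metric on $\Pm$ that satisfies \eqref{isometry}, such as the Thompson metric. It also applies to partial sums of independent random vectors in a separable Banach space, and to partial products $X_1\cdots X_j$ of independent elements of a connected Lie group with a left-invariant Riemannian metric, with distances measured from the identity element. In those cases $D_{a,b}$ is a function of $X_{a+1},\ldots,X_b$, so the independence in Lemma \ref{lem_indep} is immediate.
\end{remark}

\appendix

\section{The failure of right-invariance}
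\label{appendix}

Let $A\circ B=A^{1/2}BA^{1/2}$ be the operation in \eqref{walk}. The theorem of \cite{KR} requires a bi-invariant metric, and \cite[Proposition 2.3]{BR} asserts, in part, that $d_R(A\circ X,B\circ X)\eqdist d_R(A,B)$ for orthogonally invariant $A$, $B$ and $X$. The following result shows that this identity does not hold in general. By Theorem \ref{thm_HJ}, the inequalities in \cite[Theorem 3.1]{BR} are unaffected.

\begin{proposition}
Let $A=I_2$, and let $B,X\in\mathcal{P}_2$ be independent, orthogonally invariant random matrices with Lebesgue densities. Then $d_R(A\circ X,B\circ X)>d_R(A,B)$ almost surely. In particular, the two sides have different distributions.
\end{proposition}

\begin{proof}
Set $g=X^{-1/2}B^{1/2}X^{1/2}$. By \eqref{isometry}, $d_R(A\circ X,B\circ X)=d_R(I_2,gg')$. Also, $\det(gg')=\det B$ and
$$
\tr(gg')-\tr B=\tr(gg')-\tr(g^2)=\tfrac12\tr\big[(g-g')(g-g')'\big].
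$$
This is positive unless $X$ commutes with $B^{1/2}$. That event has probability zero, since $B$ is almost surely not a scalar matrix and $X$ has a density and is independent of $B$. Finally, a matrix $C\in\mathcal{P}_2$ with eigenvalues $e^{u\pm v}$ has $\det C=e^{2u}$, $\tr C=2e^u\cosh v$ and $d_R(I_2,C)^2=2u^2+2v^2$. So, for fixed determinant, $d_R(I_2,C)$ is strictly increasing in $\tr C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BR}
Bagyan, A., and Richards, D. (2022). Hoffmann-J{\o}rgensen inequalities for random walks on the cone of positive definite matrices. arXiv:2206.10138. (Numbered references are to the arXiv version.)

\bibitem{Bhatia}
Bhatia, R. (2007). {\it Positive Definite Matrices}. Princeton University Press, Princeton, NJ.

\bibitem{HMS}
Hitczenko, P., and Montgomery-Smith, S. J. (2001). Measuring the magnitude of sums of independent random variables. {\it Ann. Probab.}, {\bf 29}, 447--466.

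\bibitem{HJ}
Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. {\it Studia Math.}, {\bf 52}, 159--186.

\bibitem{Kahane}
Kahane, J.-P. (1985). {\it Some Random Series of Functions}, second edition. Cambridge University Press, Cambridge.

\bibitem{Khare}
Khare, A. (2023). Probability inequalities for strongly left-invariant metric semigroups/monoids, including all Lie groups. arXiv:2307.03125.

\bibitem{KR}
Khare, A., and Rajaratnam, B. (2017). The Hoffmann-J{\o}rgensen inequality in metric semigroups. {\it Ann. Probab.}, {\bf 45}, 4101--4111.

\bibitem{KN00}
Klass, M. J., and Nowicki, K. (2000). An improvement of Hoffmann-J{\o}rgensen's inequality. {\it Ann. Probab.}, {\bf 28}, 851--862.

\bibitem{KN03}
Klass, M. J., and Nowicki, K. (2003). An optimal bound on the tail distribution of the number of recurrences of an event in product spaces. {\it Probab. Theory Related Fields}, {\bf 126}, 51--60.

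\bibitem{MP}
Marshall, A. W., and Proschan, F. (1972). Classes of distributions applicable in replacement with renewal theory implications. In {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~1, 395--415. University of California Press, Berkeley.

\end{thebibliography}

\end{document}
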